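# The Extent of the Semantic Incompleteness of Liberman et al. (2020)'s Hilbert-style System for Term-modal Logic and of Its Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sawasaki found a valid first-order formula that the Hilbert-style system $\mathsf{HK}$ of Liberman et al. (2020) does not prove. We determine how far this incompleteness reaches, using a semantics for which $\mathsf{HK}$ and all its axiomatic extensions are sound and complete. Suppose the signature has a constant or a function symbol. Then every consistent extension of $\mathsf{HK}$ by schemes that display non-variable terms only as modal indices is incomplete. Moreover, if the signature is computable, the valid formulas unprovable in $\mathsf{HK}$ form a complete difference of recursively enumerable sets. Suppose next that some non-variable term denotes an agent. We add all such schemes valid on a given frame class, and all formulas valid on it in which operators with non-variable indices are applied only to a given subformula-closed fragment. We characterize exactly when the resulting system is incomplete. In particular, for K, S4, KD45 and S5 it is incomplete whenever the fragment has bounded modal depth.

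## 1 Introduction

In this paper we strengthen Sawasaki's incompleteness theorem for the Hilbert-style system $\mathsf{HK}$ of Liberman et al. [8]. The system belongs to term-modal logic [6], in which the modal operators $K_t$ are indexed by first-order terms. It is intended for two-sorted constant-domain models with equality, where variables are rigid and constants and function symbols are not. We call every term other than a variable *non-rigid*.

Sawasaki [12] proved that $\mathsf{HK}$ does not derive the valid formula $x=c\to(P(x)\to P(c))$. In [13] he extended the result to some of the extensions of $\mathsf{HK}$ proposed in [8]. His tool is a sound non-standard semantics in which the denotation of a term depends on where it occurs. Since his counterexample is first-order, he regards the incompleteness as unrelated to the term-modal features of the system, and he suggests the first-order principles of Fagin et al. [5] as a starting point for a repair.

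This leaves open which formulas $\mathsf{HK}$ misses and which additional axioms leave it incomplete. We obtain the following answers.

1. For every set $\Gamma$ of formulas, $\mathsf{HK}+\Gamma$ is sound and complete for the *shape models* of $\Gamma$ (Theorem 1). The semantics of [12] is not exact in this sense, since it validates the unprovable formula $\exists x(c=x)$.
2. If there is a non-rigid term, every consistent schematic extension of $\mathsf{HK}$ is incomplete for every class of frames (Theorem 2). Our schemes may contain quantifiers and equations between variables, but they display non-rigid terms only as modal indices.
3. If there is a non-rigid agent term, the incompleteness also has a term-modal cause. For a frame class $\mathbb F$ and a subformula-closed set $\Phi$, add all schemes valid on $\mathbb F$, and all formulas valid on $\mathbb F$ in which operators with non-rigid indices are applied only to members of $\Phi$. This adds all of first-order logic. Theorem 3 gives a necessary and sufficient condition for the resulting system to be incomplete. Over the frames of a normal modal logic, a bound on the modal depth of $\Phi$ forces incompleteness as soon as one such frame has an edge between distinct worlds (Corollary 3).
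4. If the signature is computable and has a non-rigid term, the set of valid formulas unprovable in $\mathsf{HK}$ is many-one complete for the differences of recursively enumerable (r.e.) sets. So the counterexamples to completeness cannot even be listed. The lower bound also holds for the incomplete bounded-depth systems in item 3 (Theorem 4).

Several ideas come from earlier work. Reading a term differently in different positions is Sawasaki's idea, and accessibility relations indexed by tuples occur in [14]. Our completeness proof uses Thomason's method [15] (see also [7]). Omori and Skurt [10] gave an exact semantics for a different failed axiomatization, that of propositional K. The principle at stake in item 3, $t=s\to(K_t\varphi\leftrightarrow K_s\varphi)$, is an axiom of Wang and Seligman's quantifier-free system [16]. For item 4 we code a binary relation by nested modalities, as Padmanabha and Ramanujam [11] do, and we adapt an argument of Ehrenfeucht and Mycielski [4] (see also [2]).

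Section 2 recalls $\mathsf{HK}$. Sections 3 to 6 establish Theorems 1 to 4 in turn.

## 2 Syntax, Semantics and the System $\mathsf{HK}$

We use the definitions of [8] as amended in [12]. Variables and constants have type $\mathtt{agt}$ or $\mathtt{obj}$, and there are countably infinitely many variables of each type. An argument place of a function or relation symbol accepts agents, objects or both. Each function symbol has value type $\mathtt{agt}$ or $\mathtt{obj}$. The signature is countable and contains $=$, whose places accept both types. Formulas are given by
$$\varphi::=P(t_1,\dots,t_n)\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_t\varphi\mid\forall x\varphi ,$$
where the *index* $t$ is an agent term. The variables of $t$ are free in $K_t\varphi$. We write $\widehat K_t$ for $\neg K_t\neg$.

**Definition 1 (Frame, Model).** A *frame* $\langle D,W,R\rangle$ consists of a disjoint union $D=D_{\mathtt{agt}}\sqcup D_{\mathtt{obj}}$ of non-empty sets, a non-empty set $W$ of worlds, and a relation $R_i\subseteq W\times W$ for each $i\in D_{\mathtt{agt}}$. A *model* $M$ adds, at each world, a type-respecting first-order interpretation of the signature on $D$, with $=$ read as identity. Valuations do not depend on worlds. Atomic formulas, connectives and quantifiers are evaluated as usual, and
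$$M,w\models_v K_t\varphi\quad\text{iff}\quad M,w'\models_v\varphi\ \text{ for all }w'\in R_i(w),$$
where $i$ is the denotation of $t$ at $w$ under $v$.

A formula *holds* in a model if it is true at all worlds under all valuations. It is *valid on* a class $\mathbb F$ of frames if it holds in all models on these frames. The set of such formulas is $\mathrm{Log}(\mathbb F)$. *Valid* by itself refers to the class $\mathrm{All}$ of all frames. A system is *complete for* $\mathbb F$ if it proves every member of $\mathrm{Log}(\mathbb F)$.

**Definition 2 (The System $\mathsf{HK}$).** The axioms are the propositional tautologies and the following.

| Name | Axiom | Name | Axiom |
|---|---|---|---|
| UE | $\forall x\varphi\to\varphi(y/x)$ | DD | $x\ne y$, for $x,y$ of different types |
| Id | $t=t$ | K | $K_t(\varphi\to\psi)\to(K_t\varphi\to K_t\psi)$ |
| PS | $x=y\to(\varphi(x/z)\to\varphi(y/z))$ | BF | $\forall xK_t\varphi\to K_t\forall x\varphi$, for $x$ not in $t$ |
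| ∃Id | $c=c\to\exists x(x=c)$ | KNI | $x\neq y\to K_t\,x\ne y$ |

The rules are modus ponens, KG (from $\varphi$ infer $K_t\varphi$) and UG (from $\varphi\to\psi$ infer $\varphi\to\forall x\psi$, for $x$ not free in $\varphi$). In ∃Id, $x$ has the type of $c$. The notation $\varphi(y/x)$ presupposes that $y$ has the type of $x$ and is not bound in $\varphi$. The system $\mathsf{HK}+\Gamma$ has the members of $\Gamma$ as further axioms.

The restriction on bound variables is harmless.

**Proposition 1.** *Alphabetic variants are provably equivalent in $\mathsf{HK}$.*

*Proof.* Call a variant of $\varphi$ *fresh* if its quantifiers bind pairwise distinct variables not occurring in $\varphi$. Any two variants have a common fresh variant, so it suffices to treat fresh ones. We use induction on length. The Boolean cases are immediate, and the modal case uses K and KG.

Let $\forall y\psi'$ be a fresh variant of $\forall x\psi$. Then $\psi'$ is a fresh variant of $\psi(y/x)$, and $\psi'(x/y)$ is a fresh variant of $\psi$. By UE and the inductive hypothesis, $\forall x\psi\to\psi'$ and $\forall y\psi'\to\psi$ are provable. Apply UG to both. ∎

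Thus UE and PS are available for the capture-avoiding substitution $\varphi[y/x]$. We may reason classically with quantifiers, provided we instantiate them only with variables.

## 3 An Exact Semantics for $\mathsf{HK}$

The *shape* of a term or atomic formula is obtained by replacing each occurrence of a variable with a blank $\bullet$ marked by its type. Each term or atomic formula is uniquely of the form $\sigma(\bar x)$, where $\sigma$ is a shape and $\bar x$ lists the occurrences of variables from left to right. Let $D^\sigma$ be the set of tuples from $D$ whose types match the blanks of $\sigma$. If $\sigma$ has no blanks, $D^\sigma$ contains just the empty tuple.

**Definition 3 (Shape Model).** A *shape model* is a tuple $N=\langle D,W,S,J\rangle$ with $D$ and $W$ as in a frame. It has a set $J(\sigma,w)\subseteq D^\sigma$ for each atomic shape $\sigma$ and world $w$. It has a relation $S(\sigma,\bar d)\subseteq W\times W$ for each shape $\sigma$ of an agent term and each $\bar d\in D^\sigma$. Connectives and quantifiers are evaluated as usual, and
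$$\begin{aligned}
N,w\models_v\sigma(\bar x)\quad&\text{iff}\quad v(\bar x)\in J(\sigma,w),\\
N,w\models_vK_{\sigma(\bar x)}\varphi\quad&\text{iff}\quad N,w'\models_v\varphi\text{ whenever }\langle w,w'\rangle\in S(\sigma,v(\bar x)).
\end{aligned}$$
At all worlds and under all valuations $v$ we require the following.

- (S1) $x=y$ is true iff $v(x)=v(y)$.
- (S2) $t=t$ is true for every term $t$.
- (S3) $\exists x(x=c)$ is true for every constant $c$ and variable $x$ of its type.

**Example 1.** The formulas $x=c$ and $c=x$ have different shapes, so a shape model may interpret them independently. The formula $f(x)=y$ may define any binary relation of the appropriate types.

Every model $M$ can be regarded as a shape model with the same true formulas. Let $J(\sigma,w)$ consist of the tuples satisfying $\sigma$ at $w$. Let the $S(\sigma,\bar d)$-successors of $w$ be the members of $R_i(w)$, where $i$ is the value of $\sigma$ on $\bar d$ at $w$.

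Substituting variables for variables does not change shapes. Hence the usual inductions show that truth in a shape model depends only on the values of free variables, and that
$$N,w\models_v\varphi[y/x]\quad\text{iff}\quad N,w\models_{v[x\mapsto v(y)]}\varphi .\tag{1}$$
Neither fact uses (S1)–(S3).

Fix a system $L=\mathsf{HK}+\Gamma$. Write $\Delta\vdash\varphi$ if $L$ proves that some finite conjunction of members of $\Delta$ implies $\varphi$. Call $\Delta$ *$\omega$-complete* if $\Delta\vdash\forall x\varphi$ whenever $\Delta\vdash\varphi[y/x]$ for all $y$ of the type of $x$. Call it *saturated* if it is maximal consistent and $\omega$-complete. Put $\Delta_t=\{\varphi: K_t\varphi\in\Delta\}$.

**Proposition 2.**

1. *The empty set is $\omega$-complete. If $\Delta$ is $\omega$-complete, so is $\Delta\cup\{\chi\}$.*
2. *Every consistent $\omega$-complete set has a saturated extension.*
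3. *If $\Delta$ is saturated, then $\Delta_t$ is closed under $\vdash$ and $\omega$-complete.*

*Proof.* (1) For the empty set, generalize on a new variable $y$ and rename. Now suppose $\Delta\vdash\chi\to\varphi[y/x]$ for all $y$. For new $z$, $\omega$-completeness gives $\Delta\vdash\forall z(\chi\to\varphi[z/x])$. Hence $\Delta\vdash\chi\to\forall x\varphi$.

(2) Enumerate the formulas. Add each in turn if this preserves consistency, and otherwise add its negation. After adding $\neg\forall x\varphi$, also add some $\neg\varphi[y/x]$ that preserves consistency. One exists because the current set is $\omega$-complete by (1) and does not derive $\forall x\varphi$. The union is saturated.

(3) Closure follows from K and KG. Suppose $K_t(\varphi[y/x])\in\Delta$ for all $y$. For new $z$, $\omega$-completeness gives $\forall zK_t(\varphi[z/x])\in\Delta$. By BF and renaming, $K_t\forall x\varphi\in\Delta$. ∎

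**Theorem 1 (Exact Semantics).** *$\mathsf{HK}+\Gamma$ proves $\varphi$ iff $\varphi$ holds in every shape model in which all members of $\Gamma$ hold.*

*Proof.* For soundness, UE follows from (1), and PS from (1) and (S1). Axioms DD and KNI follow from (S1), Id from (S2), and ∃Id from (S3). Axiom K holds for any relation. Axiom BF holds because the domain is constant and the relation used by $K_t$ does not depend on variables absent from $t$. The rules preserve holding in a shape model.

Conversely, suppose $\varphi$ is unprovable. By Proposition 2 there is a saturated $\Delta^0$ containing $\neg\varphi$. Put $x\sim y$ iff $(x=y)\in\Delta^0$. By DD, Id and PS this is an equivalence relation that respects types. Let $D$ consist of its classes $[x]$. Let $W$ consist of the saturated sets that contain the same equations between variables as $\Delta^0$. Define
$$J(\sigma,\Delta)=\{[\bar x]:\sigma(\bar x)\in\Delta\},\qquad S(\sigma,[\bar x])=\{\langle\Delta,\Delta'\rangle\in W\times W:\Delta_{\sigma(\bar x)}\subseteq\Delta'\}.$$
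By PS, applied to one blank at a time, the conditions $\sigma(\bar x)\in\Delta$ and $K_{\sigma(\bar x)}\chi\in\Delta$ depend only on the classes $[\bar x]$.

Every saturated $\Delta'\supseteq\Delta_t$ with $\Delta\in W$ belongs to $W$. Indeed, inequations between variables pass from $\Delta$ to $\Delta'$ by KNI. Equations pass by Id, KG and the instance $x=y\to(K_t\,x=x\to K_t\,x=y)$ of PS.

Let $v(x)=[x]$. We show by induction on length that $N,\Delta\models_v\chi$ iff $\chi\in\Delta$. The atomic and Boolean cases are immediate. The quantifier case follows from saturation, UE, (1) and the surjectivity of $v$. If $K_t\chi\in\Delta$, then $\chi$ belongs to every relevant successor. If $K_t\chi\notin\Delta$, then $\Delta_t\cup\{\neg\chi\}$ is consistent and $\omega$-complete by Proposition 2. It therefore extends to a member of $W$, which is a successor omitting $\chi$.

Condition (S1) holds by construction. The universal closure of every theorem belongs to every world, so all theorems hold in $N$. This gives (S2), (S3) and $\Gamma$. Finally, $\varphi$ is false at $\Delta^0$ under $v$. ∎

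## 4 Semantic Incompleteness of All Consistent Schematic Extensions

To define schemes, take an auxiliary signature with the same variables and with equality. For each finite sequence of the types $\mathtt{agt}$ and $\mathtt{obj}$, including the empty sequence, it has infinitely many relation symbols (*formula letters*) and infinitely many agent-valued function symbols (*index letters*).

**Definition 4 (Scheme).** A *scheme* is a formula of the auxiliary signature in which atomic formulas have only variables as arguments, and each index is a variable or has the form $g(\bar y)$.

To form an *instance*, choose in the actual signature a formula $\chi_P(\bar z)$ for each formula letter $P$ and an agent term $s_g(\bar z)$ for each index letter $g$. Their free variables other than $\bar z$, the *parameters*, must not occur in the scheme. Replace $P(\bar y)$ by $\chi_P[\bar y/\bar z]$ and $g(\bar y)$ by $s_g[\bar y/\bar z]$. Alphabetic variants of instances also count as instances.

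A *schematic extension* of $\mathsf{HK}$ is obtained by adding all instances of an arbitrary set of schemes.

**Example 2.** The axioms $\forall x(K_x\varphi\to\varphi)$, $\forall x(\neg K_x\varphi\to K_x\neg K_x\varphi)$ and $K_t\varphi\to K_tK_t\varphi$ are given by schemes. So are interaction axioms such as $\exists x\forall y(K_y\varphi\to K_x\varphi)$, and axioms fixing the number of agents or objects. The substitution principle $t=s\to(P(t)\to P(s))$ is not, because it displays arbitrary terms inside atomic formulas.

**Proposition 3.** *Suppose all instances of a scheme hold in a shape model $N$. Let $\sigma$ be the shape of an equation $s=x$ with $s$ non-rigid, or of an atomic formula that is not an equation. Obtain $N'$ by setting $J(\sigma,w)=\emptyset$ for all $w$, or by setting $J(\sigma,w)=D^\sigma$ for all $w$. Then $N'$ is a shape model in which all instances of the scheme hold.*

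*Proof.* Conditions (S1)–(S3) do not involve $\sigma$. Let $\varphi^\circ$ result from replacing each atomic formula $\alpha$ of shape $\sigma$ in $\varphi$ by $\alpha\wedge\neg\alpha$ in the first case, and by $\neg(\alpha\wedge\neg\alpha)$ in the second. Then $N',w\models_v\varphi$ iff $N,w\models_v\varphi^\circ$.

The operation $\circ$ preserves free variables, commutes with substitution of variables, and fixes indices and equations between variables. Hence it sends the instance given by the $\chi_P$ and $s_g$ to the instance given by the $\chi_P^\circ$ and $s_g$. The latter holds in $N$. ∎

**Theorem 2.** *No consistent schematic extension of $\mathsf{HK}$ proves either of the following valid formulas:*

1. *$\exists x(s=x)$, where $s$ is non-rigid and $x$ is a variable of its type not occurring in it;*
2. *$x=c\to(P(x)\to P(c))$, where $x$ has the type of $c$.*

*Hence, if the signature has a non-rigid term, every consistent schematic extension is incomplete for every class of frames.*

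*Proof.* By Theorem 1, a consistent extension has a shape model. For (1), make the shape of $s=x$ empty. For (2), make the shape of $P(x)$ full and the shape of $P(c)$ empty, and choose the value of $x$ by (S3). In each case the formula becomes false, while all axioms still hold by Proposition 3. ∎

## 5 Semantic Incompleteness beyond First-order Logic

The formulas in Theorem 2 are first-order. We now consider systems that contain every valid first-order formula, and much more.

**Definition 5 (The System $\mathsf H(\mathbb F,\Phi)$).** Let $\Phi$ be a set of formulas. A formula is *$\Phi$-restricted* if $\chi\in\Phi$ for each of its subformulas $K_t\chi$ with $t$ non-rigid. The system $\mathsf H(\mathbb F,\Phi)$ extends $\mathsf{HK}$ by

- all instances of schemes valid on $\mathbb F$, and
- all $\Phi$-restricted formulas valid on $\mathbb F$.

Here a scheme is evaluated as a formula of the auxiliary signature.

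These systems need not be effective. They serve as upper bounds, since incompleteness passes to subsystems.

Call a formula *plain* if all its indices are variables. Plain formulas are $\Phi$-restricted for every $\Phi$, and they may contain arbitrary terms in atomic formulas. In models, every formula $\varphi$ is equivalent to a plain formula $\varphi^\flat$, obtained by putting
$$(K_t\chi)^\flat=\exists x(x=t\wedge K_x\chi^\flat)$$
for non-rigid $t$ and new $x$, and letting $\flat$ commute with everything else.

**Definition 6 (Agreement, Determination).** Agents $i$ and $j$ *agree on* $\chi$ at a world $w$ of a model if, under every valuation, $\chi$ is true throughout $R_i(w)$ iff it is true throughout $R_j(w)$. They agree on a set of formulas if they agree on each member.

We say that $\Phi$ *determines knowledge over* $\mathbb F$ if, for every non-rigid agent term $t$ and every formula $\psi$, there is a finite $\Delta\subseteq\Phi$ with the following property. In every model on a frame in $\mathbb F$, if $t$ denotes $i$ at $w$ under some valuation, and $j$ agrees with $i$ on $\Delta$ at $w$, then $j$ agrees with $i$ on $\psi$ at $w$.

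Our countermodels let an index consult the wrong agent. Let $M$ be a model in which a non-rigid agent term $t=\sigma(\bar x)$ denotes $i$ at $w$ under $v$. To *redirect $t$ to $j$ at $w$*, regard $M$ as a shape model and change the set of $S(\sigma,v(\bar x))$-successors of $w$ from $R_i(w)$ to $R_j(w)$. Nothing else is changed.

**Proposition 4.** *Let $M$ be a model on a frame $F$.*

1. *Every instance of a scheme valid on $F$ holds in $M$ and in every redirection of $M$.*
2. *Let $N$ be a redirection from $i$ to $j$ at $w$, and suppose $i$ and $j$ agree on a set $\Delta$ at $w$. Then every $\Delta$-restricted formula has the same truth value in $N$ as in $M$, at all worlds and under all valuations.*

*Proof.* (1) Let $N$ be $M$ or a redirection of it. The successors that $K_s$ uses in $N$ at a world $u$ under $v$ form the set $R_k(u)$ for an agent $k=k(s,u,v)$. This agent is $j$ in the redirected case and the denotation of $s$ otherwise. It depends only on $u$, the shape of $s$ and the values filling its blanks.

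Fix an instance and a valuation $v$. Define a model of the auxiliary signature on $F$ as follows. At $u$, interpret $P$ by $\{\bar d:N,u\models_{v[\bar z\mapsto\bar d]}\chi_P\}$, and interpret $g$ by $\bar d\mapsto k(s_g,u,v[\bar z\mapsto\bar d])$. By induction, using (1) of Section 3 in the atomic case, each subformula of the scheme has the same truth value in this model as its instance has in $N$. This holds at all worlds and under all valuations that agree with $v$ on the parameters. Since the scheme is valid on $F$, the instance is true in $N$ under $v$.

(2) We use induction, noting that subformulas of $\Delta$-restricted formulas are $\Delta$-restricted. The only clause that differs is that for a formula $K_s\chi$ at $w$, with $s$ non-rigid, where $N$ uses $R_j(w)$ and $M$ uses $R_i(w)$. Then $\chi\in\Delta$, so the inductive hypothesis and agreement give the claim. ∎

In particular, taking $\Delta=\emptyset$, a redirection never affects plain formulas.

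**Theorem 3 (Criterion for Incompleteness).** *Let $\mathbb F$ be any class of frames and let $\Phi$ be closed under subformulas. Then $\mathsf H(\mathbb F,\Phi)$ is sound for $\mathbb F$. It is incomplete for $\mathbb F$ iff $\Phi$ does not determine knowledge over $\mathbb F$.*

*Proof.* Soundness follows from Proposition 4(1). Observe that the property required of $\Delta$ in Definition 6 is unaffected by renaming the variables of $t$ injectively, or by replacing $\psi$ with $\psi^\flat$.

Suppose first that the system is complete, and let $t$ and $\psi$ be given. We may assume that $\psi$ is plain and shares no variable with $t$. For new $x$, the formula
$$\lambda:\quad x=t\to(K_x\psi\leftrightarrow K_t\psi)$$
is valid, so it has a proof. The proof uses finitely many of the added $\Phi$-restricted axioms. These are $\Delta$-restricted for some finite $\Delta\subseteq\Phi$.

Let $t$ denote $i$ at $w$ under $v$, in a model $M$ on a frame in $\mathbb F$, and let $j$ agree with $i$ on $\Delta$ at $w$. Redirect $t$ to $j$ at $w$, obtaining $N$. By Proposition 4 all axioms used in the proof hold in $N$, so $\lambda$ holds in $N$. Evaluate $\lambda$ at $w$, giving $x$ the value $i$, the variables of $t$ their values under $v$, and the variables of $\psi$ arbitrary values. We find that $\psi$ is true throughout $R_i(w)$ iff it is true throughout $R_j(w)$. Since $\psi$ is plain, the same holds in $M$. Thus $\Delta$ is as required.

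Conversely, suppose $\Phi$ determines knowledge over $\mathbb F$. We claim that the system proves
$$K_t\psi\leftrightarrow\exists x(x=t\wedge K_x\psi)\tag{2}$$
for non-rigid $t$, plain $\psi$ and new $x$. Take $\Delta$ from Definition 6. We may assume that the variables of $t$ do not occur in $\Delta$ or $\psi$, since the original ones can afterwards be restored by generalization and UE.

For a finite set $\Theta$, put
$$\mathrm{Agr}_\Theta(s,s')=\bigwedge_{\chi\in\Theta}\forall\bar z_\chi\,(K_s\chi\leftrightarrow K_{s'}\chi),$$
where $\bar z_\chi$ lists the free variables of $\chi$. For new agent variables $x,y$, consider
$$\begin{aligned}
&\text{(a)}\quad\exists x(x=t),\\
&\text{(b)}\quad x=t\to\mathrm{Agr}_\Delta(x,t),\\
&\text{(c)}\quad x=t\wedge\mathrm{Agr}_\Delta(x,y)\to\mathrm{Agr}_{\{\psi\}}(x,y),\\
&\text{(d)}\quad\exists y\,\mathrm{Agr}_{\Delta\cup\{\psi\}}(y,t).
\end{aligned}$$
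Formulas (a)–(c) are valid on $\mathbb F$. They are $\Phi$-restricted because $\Phi$ is closed under subformulas and $\psi$ is plain. Formula (d) is an instance of the scheme
$$\exists y\bigwedge_k\forall\bar z_k\,(K_yP_k(\bar z_k)\leftrightarrow K_gP_k(\bar z_k)),$$
with a nullary index letter $g$. This scheme is valid, as we may take $y$ to be the denotation of $g$. So all four formulas are axioms.

Reason in the system from $x=t$ and $\mathrm{Agr}_{\Delta\cup\{\psi\}}(y,t)$. By (b) we get $\mathrm{Agr}_\Delta(x,y)$. By (c) we get $K_x\psi\leftrightarrow K_y\psi$, and hence $K_x\psi\leftrightarrow K_t\psi$. Eliminating $y$ by (d) proves $x=t\to(K_x\psi\leftrightarrow K_t\psi)$. Together with (a), this gives (2).

By (2) and induction, the system proves $\varphi\leftrightarrow\varphi^\flat$ for every $\varphi$. If $\varphi$ is valid on $\mathbb F$, then $\varphi^\flat$ is an axiom, so $\varphi$ is provable. ∎

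The first consequence is that first-order logic and the valid schemes, even with all valid plain formulas, suffice only when the indices make no difference.

**Corollary 1.** *Suppose there is a non-rigid agent term. Then $\mathsf H(\mathbb F,\emptyset)$ is incomplete for $\mathbb F$ iff some frame in $\mathbb F$ has two agents with different accessibility relations.*

*Proof.* Agents with the same relation agree on everything. Conversely, let $u\in R_i(w)\setminus R_j(w)$ in a frame of $\mathbb F$, and let $t$ be a non-rigid agent term. Interpret its outermost symbol with constant value $i$ at $u$ and constant value $j$ elsewhere. For new $y$, the agents $i$ and $j$ disagree at $w$ on $y\ne t$, as the value $i$ for $y$ shows. One of them is the denotation of $t$ at $w$, so $\emptyset$ does not determine knowledge. ∎

Over all frames, a fragment closed under the first-order operations suffices only if it has essentially the full expressive power of the language.

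**Corollary 2.** *Suppose there is a non-rigid agent term. Let $\Phi$ contain the atomic formulas and be closed under subformulas, $\neg$, $\wedge$, $\forall$, alphabetic variants and substitution of variables for variables. Then $\mathsf H(\mathrm{All},\Phi)$ is complete iff every formula is equivalent to a member of $\Phi$ over the frames with at least two agents.*

*Proof.* If $\psi$ has such an equivalent $\chi\in\Phi$, take $\Delta=\{\chi\}$. Frames with one agent impose no condition.

Suppose $\psi(\bar z)$ has no such equivalent. By the standard translation, models are many-sorted first-order structures. So compactness gives triples $\langle M_k,w_k,v_k\rangle$, $k=0,1$, each with at least two agents, which differ on $\psi$ but satisfy the same members of $\Phi$ with free variables among $\bar z$.

Let $\mathfrak A_k$ be the two-sorted structure on the domain of $M_k$ whose constants are $v_k(\bar z)$ and whose relations are the extensions at $w_k$ of the members of $\Phi$. By the closure properties of $\Phi$, the structures $\mathfrak A_0$ and $\mathfrak A_1$ are elementarily equivalent. By the Keisler–Shelah theorem [3], they have isomorphic ultrapowers. Passing to the corresponding ultrapowers of the $M_k$, using Łoś's theorem and renaming elements, we may assume $\mathfrak A_0=\mathfrak A_1$.

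Put $M_0$ and $M_1$ side by side over their common domain, with disjoint sets of worlds. Choose agents $i\neq j$. Add a world $w$ with $R_i(w)=\{w_0\}$ and $R_j(w)=\{w_1\}$, at which a non-rigid term denotes $i$. Then $i$ and $j$ agree at $w$ on all of $\Phi$, but not on $\psi$. Apply Theorem 3. ∎

## 6 Bounded Depth and the Complexity of the Unprovable Formulas

For a normal propositional modal logic $\Lambda$, let $\mathbb F_\Lambda$ be the class of frames in which every $\langle W,R_i\rangle$ validates $\Lambda$. Call $\Lambda$ *non-degenerate* if it has a Kripke frame with an edge between two distinct points. Examples are K, T, S4, KD45, S5 and GL. Note that $\mathbb F_{\mathrm K}=\mathrm{All}$. Let $\Phi_n$ be the set of formulas of modal depth at most $n$.

We build a model in which two agents agree on $\Phi_n$ without agreeing on everything, and which also encodes a given binary relation. Fix the following data:

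- a number $n\ge0$;
- a $\Lambda$-frame $G$ with an edge from $a$ to $b$, where $a\neq b$;
- a non-rigid term $\tau=h(\bar z)$, where $h$ is a constant or a function symbol;
- a structure $\mathfrak A=\langle A,E\rangle$ with $E\subseteq A^2$, where $A$ is non-empty and disjoint from $\{1,2,3\}$.

By Makinson's theorem [9], every consistent normal logic is valid on a one-point frame, reflexive or irreflexive. Fix such a frame for $\Lambda$.

**The frame.** Let $D_{\mathtt{agt}}=\{1,2,3\}\cup A$, and let $D_{\mathtt{obj}}$ have three elements. Put $m=n+2$. Form a directed tree whose edges are coloured by agents. It consists of a path with alternating colours
$$u_0\xrightarrow{1}u_1\xrightarrow{3}u_2\xrightarrow{1}\cdots\longrightarrow u_m,$$
edges $u_m\xrightarrow{i}p_i\xrightarrow{3}q_i$ for $i\in A$, and edges $q_i\xrightarrow{j}r_{ij}$ for $\langle i,j\rangle\in E$. Edges with a common endpoint have different colours.

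Replace each edge by a copy of $G$, identifying $a$ with its source and $b$ with its target. Call the resulting set of points $X$. For $i\ne2$, let $Q_i$ be the union of the relations of the copies of colour $i$, together with a copy of the one-point frame on each point outside them. Copies of the same colour are disjoint, so $\langle X,Q_i\rangle$ is a disjoint union of $\Lambda$-frames. Put $Q_2=Q_1$.

A path in $X$ from a tree node to a descendant must cross, in order, the copies that replace the edges between them. This gives the following fact.

> $(\ast)$ Let $u'$ lie $k$ edges below $u$ in the tree. Every path from $u$ to $u'$ along the relations $Q_i$ has at least $k$ steps. A sequence of $k$ agents other than $2$ labels such a path iff it is the sequence of colours from $u$ to $u'$.

Let $W=X\times\{0,1\}$. For $i\neq2$, let $R_i$ be a copy of $Q_i$ on each of the two sheets $X\times\{0\}$ and $X\times\{1\}$. Let $\pi$ be the permutation of $W$ that exchanges only $\langle u_1,0\rangle$ and $\langle u_1,1\rangle$, and put
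$$wR_2w'\quad\text{iff}\quad\pi(w)\,R_1\,\pi(w').$$
Since $R_2$ is isomorphic to $R_1$, the frame belongs to $\mathbb F_\Lambda$. The projection $W\to X$ is unchanged by composition with $\pi$, so it is a bounded morphism from $R_i$ to $Q_i$ for every agent $i$. Put $w_0=\langle u_0,0\rangle$.

**The model.** Choose distinct elements $d_0,d_1,d_2$ of the type of $\tau$, with $d_0=1$ if $\tau$ is an agent term. Give $h$ the constant value $d_1$ at $\langle u_m,1\rangle$ and the constant value $d_2$ at each $\langle r_{ij},1\rangle$. Call these worlds *marked*. At all other worlds give $h$ the constant value $d_0$. Interpret every other symbol in the same way at all worlds. This defines a model $M_{\mathfrak A}$.

**The formulas.** Take distinct variables outside $\bar z$: agent variables $y_1,y_2,y_3$, and variables $e_1,e_2$ of the type of $\tau$. Fix a valuation $v$ with $v(y_k)=k$ and $v(e_k)=d_k$. Let $B$ be the alternating string $K_{y_3}K_{y_1}K_{y_3}\cdots$ of $n+1$ operators, which follows the colours from $u_1$ to $u_m$. Put
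$$\theta=B(e_1\ne\tau),\qquad \nu(x)=(x\ne y_1\wedge x\ne y_2\wedge x\ne y_3).$$
Let $\alpha$ be a first-order sentence in one binary relation symbol $E$, written with agent variables different from those just chosen and from $\bar z$. Obtain $\alpha'$ by relativizing its quantifiers to $\nu$ and replacing each $E(x,x')$ with
$$\widehat K_x\widehat K_{y_3}\widehat K_{x'}(e_2=\tau).$$
Put $\alpha^*=(\exists x\,\nu(x)\to\alpha')$. Both $\theta$ and $\alpha^*$ are plain, and neither depends on $\mathfrak A$.

**Proposition 5.**

1. *In $M_{\mathfrak A}$, agents $1$ and $2$ agree on $\Phi_n$ at $w_0$.*
2. *Under $v$, $K_{y_1}\theta$ is true at $w_0$ and $K_{y_2}\theta$ is false there.*
3. *If $\mathfrak A\not\models\alpha$, then under $v$, $\alpha^*$ is false at $\langle u_m,1\rangle$ and $K_{y_2}B\alpha^*$ is false at $w_0$.*
4. *If $\alpha$ is valid in first-order logic, then $\mathsf{HK}$ proves $\alpha^*$ and $K_{y_2}B\alpha^*$.*

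*Proof.* (1) Let $M'$ be the model on $\langle D,X,Q\rangle$ in which every world carries the interpretation of the unmarked worlds. Suppose no marked world is reachable from $w$ in at most $k$ steps, counting zero steps. Then, under each valuation, every formula of depth at most $k$ has the same truth value at $w$ in $M_{\mathfrak A}$ as at the projection of $w$ in $M'$. This follows by induction on formulas, because terms have the same denotations at the two worlds and the projection is a bounded morphism.

By $(\ast)$, no marked world is reachable from $\langle u_1,0\rangle$ or $\langle u_1,1\rangle$ in at most $n$ steps. So these two worlds satisfy the same members of $\Phi_n$ under each valuation. Finally, $R_2(w_0)$ is obtained from $R_1(w_0)$ by replacing the first of them with the second.

(2) The relations $R_1$ and $R_3$ do not leave sheet $0$, and $e_1\ne\tau$ is true throughout that sheet. Hence $K_{y_1}\theta$ is true at $w_0$. On the other hand, $w_0R_2\langle u_1,1\rangle$, and the path along $B$ leads from $\langle u_1,1\rangle$ to $\langle u_m,1\rangle$, where $e_1=\tau$ is true.

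(3) The formula $\nu$ defines $A$. For $i,j\in A$, the replacement of $E$ is true of $i,j$ at $\langle u_m,1\rangle$ iff a path labelled $i,3,j$ leads from $u_m$ to some $r_{i'j'}$. By $(\ast)$, this happens iff $\langle i,j\rangle\in E$. So $\alpha^*$ is true at $\langle u_m,1\rangle$ iff $\mathfrak A\models\alpha$. The path used in (2) gives the second assertion.

(4) At any world of any shape model and under any valuation, $\nu$ and the replacement of $E$ define a set with a binary relation. If the set is non-empty, this structure satisfies $\alpha$. Thus $\alpha^*$ holds in all shape models. Apply Theorem 1 and KG. ∎

Call a set *d.r.e.-hard* if every difference of two r.e. sets is many-one reducible to it. Call it *d.r.e.-complete* if it is, in addition, such a difference. A d.r.e.-hard set is neither r.e. nor co-r.e., and in particular it is non-empty. The reduction below uses only the non-logical symbol $h$, so it needs no effectiveness assumption on the rest of the signature.

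**Theorem 4.** *Let $\Lambda$ be non-degenerate, let $\mathbb F\supseteq\mathbb F_\Lambda$, and let $L$ be a set of formulas containing the theorems of $\mathsf{HK}$. Assume one of the following.*

- *(a) There is a non-rigid term, and every member of $L$ is provable in the extension of $\mathsf{HK}$ by the schemes valid on $\mathbb F_\Lambda$.*
- *(b) There is a non-rigid agent term, and for some $n$ every member of $L$ is provable in $\mathsf H(\mathbb F_\Lambda,\Phi_n)$.*

*Then $\mathrm{Log}(\mathbb F)\setminus L$ is d.r.e.-hard.*

*Proof.* We first find a valid formula $\delta$, and for each $\mathfrak A$ a shape model $N_{\mathfrak A}$, with three properties: $L$ holds in $N_{\mathfrak A}$; $\delta$ is false at $w_0$ under $v$; and each formula $K_{y_2}B\beta^*$ has the same truth values in $N_{\mathfrak A}$ as in $M_{\mathfrak A}$.

In case (a), take $n=0$ and $\delta=\exists x(\tau=x)$, with $x$ a new variable of the type of $\tau$. Obtain $N_{\mathfrak A}$ from $M_{\mathfrak A}$ by making the shape of $\tau=x$ empty. Then $\delta$ is false, and $L$ holds by Propositions 4(1) and 3. The third property holds because this shape does not occur in $K_{y_2}B\beta^*$.

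In case (b), take $\tau$ to be an agent term and put
$$\delta=\bigl(y_1=\tau\to(K_{y_1}\theta\to K_\tau\theta)\bigr).$$
Obtain $N_{\mathfrak A}$ by redirecting $\tau$ from $1$ to $2$ at $w_0$, under $v$. Then $L$ holds by Propositions 4 and 5(1). Plain formulas are unaffected, which gives the third property. It also shows, by Proposition 5(2), that $\delta$ is false at $w_0$.

Now map a pair of first-order sentences $\alpha,\beta$ to
$$\gamma=\alpha^*\wedge(\delta\vee K_{y_2}B\beta^*).$$
We apply Proposition 5 in three cases.

- If $\alpha$ is not valid, then $\gamma$ fails in some $M_{\mathfrak A}$. So $\gamma\notin\mathrm{Log}(\mathbb F)$.
- If $\alpha$ and $\beta$ are valid, then $\mathsf{HK}$ proves $\gamma$. So $\gamma\in L$.
- If $\alpha$ is valid and $\mathfrak A\not\models\beta$, then $\gamma$ is valid but fails in $N_{\mathfrak A}$. So $\gamma\in\mathrm{Log}(\mathbb F)\setminus L$.

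Thus $\gamma\in\mathrm{Log}(\mathbb F)\setminus L$ iff $\alpha$ is valid and $\beta$ is not. First-order validity in one binary relation symbol is many-one complete for the r.e. sets (see [1]). Hence every difference of r.e. sets reduces to this set of pairs, and so to $\mathrm{Log}(\mathbb F)\setminus L$. ∎

**Corollary 3 (Dichotomy for Bounded Depth).** *Suppose there is a non-rigid agent term. For every normal modal logic $\Lambda$ and every $n$, the system $\mathsf H(\mathbb F_\Lambda,\Phi_n)$ is incomplete for $\mathbb F_\Lambda$ iff $\Lambda$ is non-degenerate. In that case it even misses a formula valid on all frames.*

*Proof.* For non-degenerate $\Lambda$, the formula $\delta$ of case (b) above is valid and unprovable. Otherwise $R_i(w)\subseteq\{w\}$ always holds. Agents who agree on a contradiction then have the same successors, so $\Phi_n$ determines knowledge and Theorem 3 applies. ∎

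**Corollary 4.** *Suppose the signature is computable and has a non-rigid term.*

1. *The set of valid formulas unprovable in $\mathsf{HK}$ is d.r.e.-complete.*
2. *No algorithm halts on every valid formula and decides whether $\mathsf{HK}$ proves it.*
3. *Let $\mathsf C$ be a sound and complete calculus for $\mathrm{Log}(\mathrm{All})$ with a decidable proof relation, and write proofs over a finite alphabet. There is no computable $f$ such that every theorem of $\mathsf{HK}$ with a $\mathsf C$-proof of length $k$ has an $\mathsf{HK}$-proof of length at most $f(k)$.*

*Proof.* The set $\mathrm{Log}(\mathrm{All})$ is r.e. by the standard translation, and the set of theorems of $\mathsf{HK}$ is r.e. So (1) follows from Theorem 4(a). An algorithm as in (2) would let us enumerate the valid unprovable formulas, contradicting (1). So would a function as in (3): for each $\mathsf C$-proof of length $k$, output its conclusion if that formula has no $\mathsf{HK}$-proof of length at most $f(k)$. ∎

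Finally, we can say exactly when the incompleteness is due to finitely many missing formulas.

**Corollary 5.** *There is a finite set $\Gamma$ of valid formulas such that $\mathsf{HK}+\Gamma$ is complete for $\mathrm{All}$ iff there is no non-rigid agent term and only finitely many atomic shapes contain a non-rigid term. The system $\mathsf{HK}$ itself is complete iff there is no non-rigid term.*

*Proof.* Let $\Gamma$ be a finite set of valid formulas. Its members are $\Phi_n$-restricted for some $n$. So if there is a non-rigid agent term, $\mathsf{HK}+\Gamma$ is incomplete by Corollary 3.

Suppose infinitely many atomic shapes contain a non-rigid term. If there are infinitely many term shapes, choose an equation $s=x$ whose shape does not occur in $\Gamma$, with $s$ non-rigid and $x$ a new variable of its type. Otherwise choose an atomic formula $P(\bar t)$, not an equation, which contains a non-rigid term and whose shape does not occur in $\Gamma$. Take a model in which all relation symbols other than $=$ are full, and make the chosen shape empty. The result is a shape model of $\Gamma$. It refutes the valid formula $\exists x(s=x)$ in the first case. In the second case it refutes the valid formula $\forall\bar yP(\bar y)\to P(\bar t)$, where $\bar y$ are distinct variables of the types of $\bar t$.

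Conversely, suppose both conditions hold. Then there are finitely many term shapes. Let $\Gamma$ contain the following valid formulas, one for each relevant shape, with $\bar z$ distinct variables:

- $\exists x\forall y(y=h(\bar z)\leftrightarrow y=x)$, where $h$ is a constant or function symbol and $x,y$ are new variables of its value type;
- for each atomic shape $\sigma$ containing a non-rigid term, the equivalence of $\sigma(\bar z)$ with its usual unnested first-order form.

The atomic parts of an unnested form are $P(\bar y)$, $y=y'$, and $y=h(\bar y')$ with $y$ of the value type of $h$.

A shape model $N$ of $\Gamma$ determines a model $M$. The first formulas define the constants and functions, the shapes $P(\bullet,\dots,\bullet)$ define the relations, and $R_i=S(\bullet,i)$. By the second formulas, $N$ and $M$ agree on atomic formulas. As every index is a variable, they agree on all formulas. Thus every valid formula holds in $N$, and Theorem 1 gives completeness.

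If there is no non-rigid term, this $\Gamma$ is empty. If there is one, $\mathsf{HK}$ is incomplete by Theorem 2. ∎

## 7 Conclusion

We have shown that $\mathsf{HK}$ is the logic of shape models. In the presence of a non-rigid term, its incompleteness persists in every consistent schematic extension, and its valid unprovable formulas cannot be effectively listed. In the presence of a non-rigid agent term, there is a second source of incompleteness, the substitution of identicals in modal indices. Over the frames of any non-degenerate modal logic, it survives the addition of first-order logic, all valid schemes and all valid formulas of any fixed modal depth.

Theorem 3 reduces the same question for any other frame class or subformula-closed fragment to a question about ordinary models. One case that remains to be studied is that of frame classes with interaction conditions between agents, where knowledge of bounded depth may determine all knowledge for less trivial reasons than in Corollary 3.
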